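\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\m}[1]{\mathrm{#1}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\diag}{\mathsf{diag}}

\title{Conditions on the Signal for the Vector Generalization of Costa's EPI, \\and a Converse for Light Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vector Costa entropy power inequality (EPI) of Liu, Liu, Poor and Shamai is false in general, and Courtade, Han and Wu repaired it by restricting the Gaussian noise. We ask which finite-variance signals satisfy it for every noise covariance. Spherically symmetric signals do so for every matrix parameter. In dimension at least two, and up to translation, no other law determined by its moments does. For diagonal parameters, it suffices that the signal have independent log-concave coordinates, while independence alone does not suffice.
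\end{abstract}

\vspace{-3ex}

\begin{center}
\rule{0.5\textwidth}{.4pt}
\end{center}

Let $X$ have a density on $\mathbb{R}^n$, $n\geq 2$, and write $\N(X)=e^{\frac{2}{n}h(X)}$, where $h$ is differential entropy.\footnote{All random vectors are assumed to have finite second moments, so $h(X)<\infty$. We set $\N(X)=0$ if $h(X)=-\infty$. Logarithms are natural, $|\cdot|$ is the determinant, and matrix square roots are the positive semidefinite ones.} Take $Z\sim N(0,\Sigma_Z)$ independent of $X$, with $\Sigma_Z\succ0$, and a symmetric matrix $0\preceq \m A\preceq \m I$. Liu, Liu, Poor and Shamai \cite{LLPS} proposed
\begin{align}
\N(X+\m A^{1/2}Z)\geq |\m I-\m A|^{1/n}\,\N(X)+|\m A|^{1/n}\,\N(X+Z) \label{eq:costa}
\end{align}
as a matrix form of Costa's EPI \cite{Costa}. Courtade, Han and Wu \cite{CHW} found a Gaussian counterexample, and proved that \eqref{eq:costa} is true for every $X$ when $\m A$ commutes with $\Sigma_Z$.

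That resolution restricts the noise and leaves the signal free. This note takes up the opposite question: \emph{which signals satisfy \eqref{eq:costa} for every $\Sigma_Z$?} If all $\m A$ are allowed, spherical symmetry about the mean is sufficient, and it is necessary among laws determined by their moments (Theorem \ref{thm:sphere}). If $\m A$ is fixed, it is enough that the components of $X$ in the eigenspaces of $\m A$ be independent, and log-concave except possibly at the smallest eigenvalue (Theorem \ref{thm:indep}). For independent log-concave coordinates we also obtain a majorization which validates the faulty step of \cite{LLPS} for diagonal $\m A$ (Theorem \ref{thm:major}). Finally, the commutation hypothesis of \cite{CHW} is shown to be necessary when $0\prec\m A\prec\m I$ (Theorem \ref{thm:gauss}).

The question is suggested by a symmetry of the Gaussian case. For $X\sim N(0,\Sigma_X)$, inequality \eqref{eq:costa} reads
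\begin{align}
|\Sigma_X+\m A^{1/2}\Sigma_Z\m A^{1/2}|^{1/n}\geq |\m I-\m A|^{1/n}|\Sigma_X|^{1/n}+|\m A|^{1/n}|\Sigma_X+\Sigma_Z|^{1/n}. \label{eq:gauss}
\end{align}
Dividing by $|\Sigma_X\Sigma_Z|^{1/n}$ and using $|\m I+\m{PQ}|=|\m I+\m{QP}|$ gives the same inequality after the substitution
\begin{align}
(\Sigma_X,\Sigma_Z)\longmapsto(\Sigma_Z^{-1},\Sigma_X^{-1}). \label{eq:dual}
\end{align}
A Gaussian signal therefore satisfies \eqref{eq:costa} for every $\Sigma_Z$ once $\m A$ commutes with $\Sigma_X$. For other signals, we will see shortly that even a scalar covariance is not enough.

We begin by whitening the noise. Throughout, $W$ is a standard Gaussian vector of the appropriate dimension, independent of everything else. For a matrix $\m H$ with $n$ columns, put
\begin{align*}
\Phi(\m H)=I(X;\m HX+W)=h(\m HX+W)-h(W).
\end{align*}
This depends only on $\m H^T\m H$, because $\m H^T(\m HX+W)$ is a sufficient statistic. It is also a continuous function of $\m H^T\m H$, because
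\begin{align}
h(\xi_m+W)\to h(\xi+W)\quad\text{whenever }\xi_m\to\xi\text{ in }L^2; \label{eq:cont}
\end{align}
see \cite[Propositions 1 and 2]{PW}. If $\m A$ is singular, \eqref{eq:costa} follows from $h(X+\m A^{1/2}Z)\geq h(X)$. So we assume $\m A\succ0$ in all proofs, and write $\m B=\m A^{-1/2}\succeq\m I$. Let $\m H$ be any square matrix with $\m H^T\m H=\Sigma_Z^{-1}$. Multiplied by $|\m A\Sigma_Z|^{-1/n}$, inequality \eqref{eq:costa} becomes
\begin{align}
\N(\m{HB}X+W)\geq|\m B^2-\m I|^{1/n}\,\N(\m HX)+\N(\m HX+W). \label{eq:HB}
\end{align}
The commuting case \cite[Theorem 1]{CHW}, applied to the signal $\m HX$ in white noise, gives instead
\begin{align*}
\N(\m{BH}X+W)\geq|\m B^2-\m I|^{1/n}\,\N(\m HX)+\N(\m HX+W).
\end{align*}
Only the order of $\m B$ and $\m H$ differs. Hence a sufficient condition for \eqref{eq:costa} is that
\begin{align}
\Phi(\m{HB})\geq\Phi(\m{BH})\quad\text{for some square $\m H$ with }\m H^T\m H=\Sigma_Z^{-1}. \label{eq:suff}
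\end{align}

In the other direction, suppose that $X$ and $\m A$ satisfy \eqref{eq:costa} for every $\Sigma_Z$. Discarding the first term on the right of \eqref{eq:HB}, we get
\begin{align}
\Phi(\m{HB})\geq\Phi(\m H) \label{eq:nec}
\end{align}
for all invertible $\m H$. By continuity in $\m H^T\m H$, this extends to every $\m H$ with $n$ columns. Take $\m H=su^T$ with $u\neq0$, and let $s\to\infty$. Since $h(\xi+W/s)\to h(\xi)$ for any $\xi$ with a density and finite variance, we obtain
\begin{align}
h\big((\m Bu)^TX\big)\geq h(u^TX). \label{eq:proj}
\end{align}

For an example, let $X$ be uniform on $[0,1]^2$, so that $\Sigma_X$ commutes with every matrix. Choose
\begin{align*}
\m A^{1/2}=\frac19\begin{pmatrix}8&2\\2&5\end{pmatrix},\qquad u=\begin{pmatrix}8\\2\end{pmatrix},\qquad\text{so that}\quad \m Bu=\begin{pmatrix}9\\0\end{pmatrix}.
\end{align*}
The eigenvalues of $\m A^{1/2}$ are $1$ and $4/9$. Integrating the trapezoidal density gives $h(aX_1+bX_2)=\log a+\frac{b}{2a}$ for $a> b\geq0$, and so
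\begin{align*}
h\big((\m Bu)^TX\big)=\log9<\log 8+\tfrac18=h(u^TX).
\end{align*}
Thus \eqref{eq:costa} fails for some $\Sigma_Z$. The next theorem shows that the disc is the only planar convex body whose uniform law escapes such a failure.

\begin{theorem}\label{thm:sphere}
Let $X$ have a density on $\mathbb{R}^n$, $n\geq2$, and finite second moments. Consider the statements:
\begin{enumerate}
\item[(a)] The law of $X-\E X$ is invariant under all orthogonal transformations.
\item[(b)] Inequality \eqref{eq:costa} holds for all $0\preceq\m A\preceq\m I$ and all $\Sigma_Z$.
\item[(c)] For all $\Sigma_Z$, the map $\m Q\mapsto\N(\m Q^{1/2}X+Z)$ is concave on the positive semidefinite cone.
\item[(d)] $h(\m BX+Z)\geq h(X+Z)$ for all $\m B\succeq\m I$ and all $\Sigma_Z$.
\end{enumerate}
Then (a) implies (b) and (c), and each of these implies (d). If $X$ has moments of all orders and its law is determined by them, the four statements are equivalent.
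\end{theorem}

The last hypothesis holds whenever $\E e^{\varepsilon\|X\|}<\infty$ for some $\varepsilon>0$, and so for all bounded or log-concave $X$.

\begin{proof}
We may suppose $\E X=0$. Assume (a). Since $X$ and $W$ are both orthogonally invariant, the value of $\Phi$ at a square matrix depends only on its singular values. In particular, it is unchanged by transposition. For $\m H=\Sigma_Z^{-1/2}$ we have $(\m{HB})^T=\m{BH}$, so \eqref{eq:suff} holds with equality, proving (b).

With the same $\m H$, transposition also gives
\begin{align*}
\N(\m Q^{1/2}X+Z)=|\Sigma_Z|^{1/n}\,\N(\m H\m Q^{1/2}X+W)=|\Sigma_Z|^{1/n}\,\N(\m Q^{1/2}\m HX+W).
\end{align*}
Any segment of positive definite matrices can be written as $\m Q_t=\m F^T\Lambda_t\m F$, with $\Lambda_t$ diagonal and affine in $t$. Along it, the last entropy power equals $\N(\Lambda_t^{1/2}\m{FH}X+W)$. Payar\'o and Palomar \cite[Theorem 2]{PP} proved that $\N(\Lambda^{1/2}\xi+W)$ is concave in the positive diagonal matrix $\Lambda$ for every signal $\xi$. Together with continuity at singular $\m Q$, this proves (c).

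The implication (b)$\Rightarrow$(d) is \eqref{eq:nec}. Under (c), the function $t\mapsto\N((\m I+t(\m B^2-\m I))^{1/2}X+Z)$ is concave and nonnegative on $[0,\infty)$. It is therefore nondecreasing, and (d) follows.

Now assume (d) and the moment hypothesis. Put $\psi(u)=\Phi(u^T)=I(X;u^TX+W)$. Statement (d) is \eqref{eq:nec} for invertible $\m H$, so continuity gives $\psi(\m Bu)\geq\psi(u)$ for all $u$ and all $\m B\succeq\m I$. If $w^Tu>0$, the matrix $\m B=\m I+ww^T/(w^Tu)$ sends $u$ to $u+w$. Consequently,
\begin{align}
\psi(u')\geq\psi(u)\quad\text{whenever}\quad (u'-u)^Tu>0. \label{eq:step}
\end{align}
Let $u,u'$ be any nonzero vectors with $r=\|u'\|/\|u\|>1$, and let $\theta$ be the angle between them. In a plane containing both, pass from $u$ to $u'$ in $m$ steps, each a rotation by $\theta/m$ followed by a dilation by $r^{1/m}$. For large $m$,
\begin{align*}
r^{1/m}\cos(\theta/m)=1+\frac{\log r}{m}+O(m^{-2})>1,
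\end{align*}
so \eqref{eq:step} applies to every step. Hence $\psi(u')\geq\psi(u)$. By continuity, $\psi(u)$ depends only on $\|u\|$.

For a real random variable $\xi$, let $\mathsf{mmse}(\xi,s)=\E\,\mathsf{Var}(\xi\,|\,\sqrt s\,\xi+W)$. The I-MMSE identity \cite{GSV} states that $\frac{d}{ds}\psi(\sqrt s\,v)=\frac12\mathsf{mmse}(v^TX,s)$. All projections $v^TX$ with $\|v\|=1$ thus have the same MMSE function. We now use a theorem of Ledoux \cite{Ledoux} (see also \cite[Eq.~(7)]{MPS}): there are universal polynomials $R_k$, with $R_2=0$, such that for every $\xi$ with moments of all orders,
\begin{align}
\frac{d^{k-1}}{ds^{k-1}}\mathsf{mmse}(\xi,s)\Big|_{s=0^+}=-\kappa_k(\xi)^2-R_k\big(\kappa_2(\xi),\dots,\kappa_{k-1}(\xi)\big),\qquad k\geq2, \label{eq:ledoux}
\end{align}
where $\kappa_j$ is the $j$th cumulant. Suppose that $\kappa_j(v^TX)$ is constant on the unit sphere for all $j<k$, as is the case for $k=2$. By \eqref{eq:ledoux}, $\kappa_k(v^TX)^2$ is constant there too. But $\kappa_k(v^TX)$ is a polynomial in $v$, and the sphere is connected, so $\kappa_k(v^TX)$ is itself constant.

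By induction, every moment $\E(v^TX)^k$ is constant on the sphere. For orthogonal $\m O$, it follows that $\E(u^T\m OX)^k=\E(u^TX)^k$ for all $u$ and $k$. Comparing coefficients in $u$, we see that $\m OX$ and $X$ have the same mixed moments, and hence the same law.
\end{proof}

\begin{remark}
The passage from \eqref{eq:step} to radial symmetry is a device familiar from representer theorems \cite{AMP,DS}. Formula \eqref{eq:ledoux} was used in \cite{Ledoux,MPS} to recover certain laws from their MMSE functions. The obstacle there is the unknown sign of each cumulant, which in our setting is removed by the connectedness of the sphere.
\end{remark}

Many more signals qualify when $\m A$ is fixed. Call a random vector $V$ in $\mathbb{R}^d$ \emph{admissible} if
\begin{align*}
c\longmapsto h(cU+V+G)\quad\text{is nondecreasing on }(0,\infty)
\end{align*}
whenever $U,V,G$ are independent and $G$ is a nondegenerate Gaussian vector. Recall that $V$ is \emph{self-decomposable} if, for each $\rho\in(0,1)$, it has the law of $\rho V+R$ for some $R$ independent of $V$. Gamma, lognormal and Student laws are examples.

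\begin{lemma}\label{lem:adm}
Log-concave vectors are admissible, as are self-decomposable vectors with finite second moments.
\end{lemma}
\begin{proof}
Let $V$ be log-concave. By \eqref{eq:cont}, we may suppose that $U$ takes finitely many values. The density $f=e^{-\varphi}$ of $V+G$ is smooth and positive, and $\varphi$ is convex by Pr\'ekopa's theorem. Moreover, $f$ decays exponentially and $\nabla\varphi$ grows at most linearly \cite[Proposition 2]{PW}. This justifies differentiating under the integral and integrating by parts below.

The vector $Y=cU+V+G$ has density $p(y)=\E f(y-cU)$, and $-\nabla\log p(Y)=\E[\nabla\varphi(Y-cU)\,|\,Y]$. Let $U'$ be a conditionally independent copy of $U$ given $Y$. Then
\begin{align*}
\frac{d}{dc}h(Y)=\int\E\langle U,\nabla f(y-cU)\rangle\log p(y)\,dy=-\E\langle U,\nabla\log p(Y)\rangle=\E\langle U,\nabla\varphi(Y-cU')\rangle.
\end{align*}
Also, $\E\langle U,\nabla\varphi(Y-cU)\rangle=\langle\E U,\E\nabla\varphi(V+G)\rangle=0$. Subtracting this and symmetrizing in $U,U'$ yields
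\begin{align*}
\frac{d}{dc}h(Y)=\frac12\E\big\langle U-U',\,\nabla\varphi(Y-cU')-\nabla\varphi(Y-cU)\big\rangle\geq0,
\end{align*}
since $\nabla\varphi$ is monotone and its two arguments differ by $c(U-U')$.

If $V$ is self-decomposable, so is $V+G$. Given $0<c_0<c_1$, put $\rho=c_0/c_1$. Then $(U,c_0U+V+G)$ has the law of $(U,\rho(c_1U+V+G)+R)$ for some independent $R$. Data processing gives $I(U;c_0U+V+G)\leq I(U;c_1U+V+G)$, and it remains to add $h(V+G)$ to both sides.
\end{proof}

No novelty is claimed for Lemma \ref{lem:adm}. Its first half adapts a computation of Aishwarya and Li \cite[proof of Theorem 1.6]{AL}, and for log-concave $U$ it follows from \cite[Theorem 2.3]{AALMZ}. We use it to control shears.

\begin{lemma}\label{lem:shear}
Let $X=(U,V)$, where $U,V$ are independent and $V$ is admissible. In the corresponding block form, let
\begin{align*}
\m L(c)=\begin{pmatrix}\m L_{11}&0\\c\,\m L_{21}&\m L_{22}\end{pmatrix},
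\end{align*}
with $\m L_{22}$ invertible. Then $\Phi(\m L(c))$ is nondecreasing in $c>0$.
\end{lemma}
\begin{proof}
Write $W=(W_1,W_2)$ and $Y_1=\m L_{11}U+W_1$. By the chain rule,
\begin{align*}
h(\m L(c)X+W)=h(Y_1)+\tfrac12\log|\m L_{22}^T\m L_{22}|+h\big(c\,\m L_{22}^{-1}\m L_{21}U+V+\m L_{22}^{-1}W_2\,\big|\,Y_1\big).
\end{align*}
Only the last term depends on $c$. Given $Y_1=y$, the vectors $U,V,W_2$ remain independent, the laws of $V$ and $W_2$ are unchanged, and $U$ has finite second moments for almost every $y$. Apply admissibility for each such $y$, and average.
\end{proof}

\begin{theorem}\label{thm:indep}
Let $\m A=\diag(a_1\m I_{n_1},\dots,a_k\m I_{n_k})$ with $0\leq a_1\leq\dots\leq a_k\leq1$. Let $X=(X_1,\dots,X_k)$ have independent blocks $X_j\in\mathbb{R}^{n_j}$, with densities and finite second moments. If $(X_j,\dots,X_k)$ is admissible for each $j\geq2$, then \eqref{eq:costa} holds for every $\Sigma_Z$. In particular, this is so if $X_2,\dots,X_k$ are all log-concave, or all self-decomposable.

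Conversely, if $V$ has a density on $\mathbb{R}^d$ and is not admissible, then \eqref{eq:costa} fails for $X=(U,V)$ and $\m A=\diag(a\m I_d,\m I_d)$, for some independent $U$ with a density on $\mathbb{R}^d$, some $a\in(0,1)$ and some $\Sigma_Z$.
\end{theorem}
\begin{proof}
This time we whiten with a triangular matrix. Let $\Sigma_Z=\m C\m C^T$ be the Cholesky factorization and put $\m H=\m C^{-1}$. Then $\m H$ is lower triangular and $\m H^T\m H=\Sigma_Z^{-1}$. Let $b_j=a_j^{-1/2}$, so that $b_1\geq\dots\geq b_k$. For $i\geq j$, the $(i,j)$ blocks of the two products in \eqref{eq:suff} are
\begin{align*}
(\m{BH})_{ij}=b_i\m H_{ij},\qquad(\m{HB})_{ij}=b_j\m H_{ij}=(\m{BH})_{ij}\prod_{r=j}^{i-1}\frac{b_r}{b_{r+1}}.
\end{align*}
Thus $\m{BH}$ is turned into $\m{HB}$ in $k-1$ steps, the $r$th of which multiplies all blocks with $j\leq r<i$ by $b_r/b_{r+1}\geq1$. Each intermediate matrix is lower triangular and invertible. By Lemma \ref{lem:shear}, with $U=(X_1,\dots,X_r)$ and $V=(X_{r+1},\dots,X_k)$, the $r$th step does not decrease $\Phi$. This proves \eqref{eq:suff}, and hence \eqref{eq:costa}. The two special cases follow from Lemma \ref{lem:adm}, as both classes are closed under products of laws.

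For the converse, after rescaling $U$ we have $h(cU+V+G)<h(U+V+G)$ for some $c>1$ and some $G\sim N(0,\Sigma_G)$. By \eqref{eq:cont}, this persists when a small independent Gaussian vector is added to $U$, so we may suppose that $U$ has a density. Then \eqref{eq:nec} fails for $\m H=\Sigma_G^{-1/2}\begin{pmatrix}\m I_d&\m I_d\end{pmatrix}$ and $\m B=\diag(c\m I_d,\m I_d)$. Take $a=c^{-2}$.
\end{proof}

After relabeling, Theorem \ref{thm:indep} covers every diagonal $\m A$ when $X$ has independent log-concave coordinates. One block may be arbitrary, but its position matters. To see this, let $X_1$ be uniform on $[0,1]$, let $J$ be independent and uniform on $\{1,\dots,10\}$, and put $X_2=J+\delta W$. The density of $\frac32X_1+J$ equals $\frac2{15}$ on a set of probability $\frac35$, and $\frac1{15}$ on the rest of its support. Therefore
\begin{align*}
h(\tfrac32X_1+J)=\log15-\tfrac35\log2\approx2.292,\qquad h(X_1+J)=\log10\approx2.303.
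\end{align*}
For small $\delta>0$, this violates \eqref{eq:proj} with $u=(1,1)^T$ and $\m A=\diag(\frac49,1)$, so \eqref{eq:costa} fails for some $\Sigma_Z$. With $\m A=\diag(1,\frac49)$, the same signal satisfies \eqref{eq:costa} for all $\Sigma_Z$.

\begin{remark}
The proof in \cite{CHW}, which comes from \cite{Courtade}, splits a copy of $\m A^{1/2}Z$ off $Z$ as an independent summand. This requires $\m A^{1/2}\Sigma_Z\m A^{1/2}\preceq\Sigma_Z$. Another extension of Costa's EPI is the inequality $\N(X+W)\geq\N(T(X)+W)+(1-\mathrm{Lip}(T)^2)\N(X)$ for Euclidean contractions $T$ \cite{AALMZ,AL}. The map relevant to \eqref{eq:HB} is $\m H\m A^{1/2}\m H^{-1}$, which is a contraction under exactly the same condition. Theorems \ref{thm:sphere} and \ref{thm:indep} need no ordering between the two noise covariances.
\end{remark}

Lemma \ref{lem:shear} also bears on the original argument of Liu et al. As explained in \cite{CHW}, that argument breaks down when the AM-GM inequality is applied to a nonsymmetric product, in the form
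\begin{align}
|\Sigma_Z^{-1}\m M\Delta|^{1/n}\leq\frac1n\Tr(\Sigma_Z^{-1}\m M\Delta). \label{eq:amgm}
\end{align}
Here $\m M=\E\,\mathsf{Cov}(Z\,|\,\m DX+Z)=\E\,\mathsf{Cov}(\m DX\,|\,\m DX+Z)$ and $\Delta=\m I-\m D^{-2}$, where $\m D\succeq\m I$ is a function of $\m A$. For independent log-concave coordinates, the matrix $\Sigma_Z^{-1}\m M$ still need not be symmetric. Nevertheless, it obeys Schur's majorization theorem.

\begin{theorem}\label{thm:major}
Let $X$ have independent log-concave coordinates, let $\Sigma_Z\succ0$ be arbitrary, and put $\m M=\E\,\mathsf{Cov}(X\,|\,X+Z)$. The eigenvalues of $\m T=\m M\Sigma_Z^{-1}$ are nonnegative and majorize its diagonal. In particular, $\m T_{ii}\geq0$ for all $i$, and $|\m T|\leq\prod_i\m T_{ii}$.
\end{theorem}
\begin{proof}
Choose any $r$ coordinates, $1\leq r<n$. Relabel them to be the first $r$, and let $\Pi$ be the projection onto them. Take $\m H$ lower triangular with $\m H^T\m H=\Sigma_Z^{-1}$. Then $\m T$ is similar to the positive semidefinite matrix $\m K=\m{HTH}^{-1}=\m{HMH}^T$.

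Let $\m L(c)$ be the family in Lemma \ref{lem:shear} with $\m L(1)=\m H$, so that $\m L'(1)=\m H\Pi-\Pi\m H$. The gradient formula of Palomar and Verd\'u \cite{PV} states that $\nabla\Phi(\m H)=\m{HM}$. By Lemmas \ref{lem:adm} and \ref{lem:shear},
\begin{align*}
0\leq\frac{d}{dc}\Phi(\m L(c))\Big|_{c=1}=\Tr\big((\m H\Pi-\Pi\m H)\m M\m H^T\big)=\Tr(\Pi\m T)-\Tr(\Pi\m K).
\end{align*}
As $\m K$ is symmetric, $\Tr(\Pi\m K)$ is at least the sum of its $r$ smallest eigenvalues. So any $r$ diagonal entries of $\m T$ add up to at least the sum of the $r$ smallest eigenvalues of $\m T$. For $r=n$ the two sums agree, which proves the majorization. The determinant bound follows because the product of nonnegative numbers is Schur-concave.
\end{proof}

When $\m A$ is diagonal, so are $\m D$ and $\Delta$. Theorem \ref{thm:major}, applied to $\m DX$, then gives
\begin{align*}
\frac1n\sum_i\m T_{ii}\Delta_{ii}\geq\Big(\prod_i\m T_{ii}\Delta_{ii}\Big)^{1/n}\geq|\m T\Delta|^{1/n}.
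\end{align*}
Since $\Sigma_Z^{-1}\m M=\m T^T$, this is \eqref{eq:amgm}, with no assumption on $\Sigma_Z$.

We now return to the two commutation conditions from which we started. Neither can be weakened.

\begin{theorem}\label{thm:gauss}
Let $0\prec\m A\prec\m I$. A signal $X\sim N(0,\Sigma_X)$, $\Sigma_X\succ0$, satisfies \eqref{eq:costa} for every $\Sigma_Z$ if and only if $\m A$ commutes with $\Sigma_X$. For a given $\Sigma_Z$, inequality \eqref{eq:costa} holds for every $X$ if and only if $\m A$ commutes with $\Sigma_Z$.
\end{theorem}
\begin{proof}
Sufficiency is \cite[Theorem 1]{CHW} together with \eqref{eq:dual}. By \eqref{eq:dual} again, it is enough to prove necessity in the first statement. Rotate so that $\m A=\diag(a_1,\dots,a_n)$, and write $\Sigma_X=\m F\m F^T$ with $\m F$ lower triangular. The matrix $\m S=\m F^{-1}\m A^{1/2}\m F$ is lower triangular, with diagonal entries $\sqrt{a_i}$. Put $\m E=(\m I-\m A)^{-1}$, and for $t>0$ define $\Sigma_Z$ by $\m A^{1/2}\Sigma_Z\m A^{1/2}=t\,\m F(\m I-\m A)\m F^T$. Dividing \eqref{eq:gauss} by $|\m F(\m I-\m A)\m F^T|^{1/n}$ gives
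\begin{align*}
|t\m I+\m E|^{1/n}\geq1+|t\m I+\m{ESS}^T|^{1/n}.
\end{align*}
For any fixed matrix $\m P$, we have $|t\m I+\m P|^{1/n}=t+\frac1n\Tr\,\m P+o(1)$ as $t\to\infty$. Hence
\begin{align*}
n\leq\Tr\big(\m E(\m I-\m{SS}^T)\big)=n-\sum_{i>j}\frac{\m S_{ij}^2}{1-a_i}.
\end{align*}
This forces $\m S=\m A^{1/2}$. So $\m A^{1/2}$ commutes with $\m F$, and therefore with $\m F^T$ and $\Sigma_X$.
\end{proof}

One point is left open: we do not know whether the moment hypothesis can be dropped from the converse in Theorem \ref{thm:sphere}. With only second moments, the proof still shows that (d) forces all projections $v^TX$, $\|v\|=1$, to share one MMSE function. However, Lara Benitez \cite{LB} has constructed heavy-tailed laws with the same MMSE function that are not related by translation or reflection. Removing the hypothesis therefore cannot rest on identifying each projection from its MMSE function alone.

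\end{document}
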